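# Single-Path and Few-Path Oblivious Routing in Uniform-Capacity Networks: The Optimal Ratio up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how well one fixed routing, with at most $r$ paths per ingress-egress pair, can serve all traffic profiles. The network is undirected, has $N$ nodes and $m$ links of equal capacity, and any two nodes from a given set of terminals may communicate. For every such network and every $r$, we determine the best oblivious ratio up to a factor polylogarithmic in $m$, by a formula in terms of cut sizes. We also give a randomized $O(\log^{10}m)$-approximation algorithm with polynomial expected running time. The case $r=1$ is optimal single-path oblivious routing, where the usual linear program can be wrong by a polynomial factor.**

**Two consequences hold up to polylogarithmic factors. Every bounded-degree network admits ratio $1+\sqrt{N/r}$, and expanders admit no better. If every node of a bounded-degree network of treewidth $\tau$ is a terminal, its best single-path ratio lies between $\tau^{1/3}$ and $\tau$, and both extremes occur.**

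Keywords: Traffic engineering, Oblivious routing, Unsplittable flow, Approximation algorithms, Treewidth.

## I. Introduction

An operator who sets up routes once and leaves them in place must decide how many paths each ingress-egress pair receives. One path is the easiest to deploy, while several paths give more protection against changes in traffic.

Kashyap, Bhattacharjee, La, Shayman and Tabatabaee [1] asked whether one path is enough. For a list of $K$ traffic profiles, they gave an $O(\log(KN)/\log\log(KN))$ guarantee for the average maximum utilization. In simulations their routings also did well on the worst profile of the list. They set aside the stronger goal of doing well on *every* profile, partly because the linear program for optimal oblivious routing [2] resisted analysis under a single-path constraint.

This paper treats that stronger goal. The oblivious ratio of a routing $f$ is

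$$R(f)=\sup_{T\neq0}\frac{\max_e \mathrm{Util}_e(f,T)}{\mathrm{OPT}(T)},\tag{1}$$

where $\mathrm{OPT}(T)$ is the least maximum utilization of any multi-path routing of the profile $T$. Let $\rho_r$ be the least ratio achievable with at most $r$ paths per pair and fixed splitting fractions.

The linear program is a poor guide to $\rho_1$. Its value is always $O(\log N)$ [3], whereas $\rho_1$ can be about $\sqrt N$ [4], [5]. Approximating $\rho_r$ therefore needs a different lower bound, one that is nearly tight on each individual network.

Throughout, networks are undirected, their $m$ links have equal capacity, and all pairs of terminals are routed. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log m$. Our contributions are the following.

- We define a cut parameter $\beta_r$ and prove that $\rho_r=\tilde\Theta(1+\beta_r)$ for every network, terminal set and $r$.
- We compute, in expected polynomial time, a routing with at most $r$ paths per pair and ratio $O(\log^{10}m)\,\rho_r$.
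- Every bounded-degree network has $\rho_r=\tilde O(1+\sqrt{N/r})$, and this is tight on expanders.
- If degrees are bounded and all nodes are terminals, then $\tilde\Omega(\tau^{1/3})\le\rho_1\le\tilde O(\tau)$, where $\tau$ is the treewidth. Both exponents are optimal. In these networks, one path achieves a polylogarithmic ratio exactly when the treewidth is polylogarithmic.
- In every bounded-degree network, the best ratio on the hardest list of $K$ profiles is $\tilde\Theta(\min\{\rho_r,\,1+(\log K)/r\})$.

### A. Related Work

With no limit on the number of paths, an optimal oblivious routing can be found in polynomial time [6], [2]. Räcke proved that its ratio is polylogarithmic [7], and later that it is $O(\log N)$ [3]. Randomly chosen single paths do well on a profile that is fixed before the paths are drawn [8], [9], but this gives no guarantee for all profiles at once.

For fixed single paths, Borodin and Hopcroft [4] and Kaklamanis, Krizanc and Tsantilas [5] showed that some permutation causes congestion $\Omega(\sqrt N/\Delta)$ when the maximum degree is $\Delta$. The latter paper matches this on the hypercube. The bound concerns absolute congestion and does not determine the ratio: a tree has ratio one. Yuan et al. [10] obtained optimal single-path oblivious routings for fat-trees of small height.

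Zuzic, Haeupler and Roeyskoe [11] note that $r$ fixed paths give ratio $\tilde\Omega(\sqrt N/r)$ in the worst case. Their positive results let the splitting fractions adapt to the traffic. We know of no earlier characterization or polylogarithmic approximation of $\rho_1$ on general topologies.

We use several known ideas. The decomposition tree is from [7], [12], in the form described in [13]. Dualizing the worst-case load of a link is standard in robust routing [2], [14]. Our sum-of-squares count resembles the load bound for quorum systems [15].

The closest technique is that of Hu, Koutris and Blanas [16], who compute Cartesian products on tree networks. They match a cut bound and a sum-of-squares bound by packing squares. For $r=1$, the two tests in Section IV parallel their two bounds, and we pack squares using Morton's order [17]. The new steps are a lower bound for arbitrary $r$-path routings and a reduction of the whole problem to such meeting problems with only logarithmic overlap.

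Section II gives the model. Section III states the lower bound and Section IV the algorithm. Section V derives consequences, and Section VI concludes. The proofs are in the Appendix.

## II. Network Model and Problem Statement

The network $G=(V,E)$ is connected and has $N$ nodes and $m\ge2$ undirected links of capacity one. Parallel links are allowed. A set $A\subseteq V$ of at least two *terminals* is given. For $X\subseteq V$, let $\delta(X)$ be the set of links with exactly one end in $X$, and let $d(X)=|\delta(X)|$.

A profile $T$ assigns a demand $T_{st}\ge0$ to each unordered pair of distinct terminals. Ordered pairs would give the same optimum, since the two directions share a link's capacity and may use the same paths. Let $T(X)$ be the total demand of the pairs separated by $X$. Then

$$T(X)\le d(X)\,\mathrm{OPT}(T).\tag{2}$$

An *$r$-path routing* gives each pair at most $r$ paths, with shares that sum to one. If $f_{st}(e)$ is the total share using link $e$, then $\mathrm{Util}_e(f,T)=\sum T_{st}f_{st}(e)$. We seek an $r$-path routing that minimizes $R(f)$. We assume $1\le r\le m$, since every flow decomposes into at most $m$ paths.

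TABLE I. NOTATION

| Symbol | Definition |
|---|---|
| $\rho_r$ | Best oblivious ratio with $r$ paths per pair |
| $\beta_r$ | Cut parameter of Section III |
| $\psi(x)$ | $\min\{x,\,rx^2\}$ |
| $\gamma$ | Flow-cut gap, $O(\log N)$ |
| $H$ | Height of the decomposition tree, $O(\log N)$ |
| $\alpha$ | Loss in embedding the tree, $O(\log^4N)$ |
| $\lambda$ | Largest minimum cut between two terminals |

We need two published results.

*Fact 2.1 ([18], [19]):* There is $\gamma=O(\log N)$ such that $\mathrm{OPT}(T)\le\gamma$ whenever $T(X)\le d(X)$ for all $X\subseteq V$.

A *decomposition tree* $\mathcal T$ is a rooted tree of subsets of $V$, called clusters. Its root is $V$, its leaves are the single nodes, and each non-leaf cluster is partitioned by its two or more children. We reserve the word *edge* for $\mathcal T$ and *link* for $G$. An edge $g$ defines a cut of $G$, whose size and demand we write as $d(g)\ge1$ and $T(g)$. For a non-leaf cluster $S$ and $v\in S$, let $\omega_S(v)$ count the links at $v$ that leave the child of $S$ containing $v$.

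*Fact 2.2 ([7], [12]):* One can find in polynomial time a decomposition tree of height $H=O(\log N)$ with the following property. For each non-leaf cluster $S$, the demands $\omega_S(u)\omega_S(v)/\omega_S(S)$, over ordered pairs $u,v\in S$, can be routed inside $S$ with utilization $C=O(\log^3N)$.

These flows define the usual *random embedding* $\varphi$ of $\mathcal T$ in $G$. Place each leaf at its own node, and each other cluster $S$ at a node drawn in proportion to $\omega_S$. For the edge $g$ from a cluster $U$ to its parent, draw a uniform link of $\delta(U)$ and take its end in $U$. Join that end to the locations of the two clusters by paths sampled from their flows. Call the resulting walk $\varphi(g)$.

If every edge $g$ carries $d(g)$ units, the expected demands inside each cluster are at most twice those of Fact 2.2. A link lies inside at most $H$ clusters. Hence, with $\alpha=2HC$,

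$$\sum_g d(g)\Pr[e\in\varphi(g)]\le\alpha\quad\text{for every link }e.\tag{3}$$

Call $T$ *tree-feasible* if $T(g)\le d(g)$ for all edges $g$. By (3), such a profile has $\mathrm{OPT}(T)\le\alpha$.

## III. A Lower Bound from Cut Sizes

Let $\mu$ be a nonnegative weighting of the terminals, with total weight $M>0$. A partition $\mathcal P$ of $V$ is *balanced* if each part has weight at most $M/2$. We call $\mu$ *crowded* if some balanced partition satisfies

$$\sum_{U\in\mathcal P}\psi\!\left(\frac{d(U)}M\right)\le1,\qquad\text{where }\psi(x)=\min\{x,rx^2\}.\tag{4}$$

Condition (4) forces $d(U)\le M$ for every part. For $r=1$ it says that $\sum_U d(U)^2\le M^2$. Define

$$\eta(\mu)=\min_{X\subseteq V}\frac{d(X)}{\min\{\mu(X),\,\mu(V\setminus X),\,r\}},\qquad \beta_r=\sup_{\mu\text{ crowded}}\eta(\mu).\tag{5}$$

Sets $X$ with a zero denominator are ignored.

To interpret these definitions, let $\mathcal D(\mu)$ be the set of profiles with total demand at most $r$ and demand at most $\mu(s)$ at each terminal $s$. A large $\eta(\mu)$ means that an adaptive routing carries each of these profiles at low utilization. We show that, if $\mu$ is crowded, every fixed $r$-path routing puts a constant load on some link for one of them.

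*Theorem 3.1:* Every $r$-path routing $f$ has $R(f)\ge\beta_r/(48\gamma)$.

*Proof:* See Appendix A.

## IV. Routing on at Most $r$ Paths

Suppose a subgraph is reserved for the pairs that cross one small cut. By (2), these pairs put little load on it, however many of them there are. The algorithm reserves such subgraphs for the small cuts of $\mathcal T$. It then makes them intersect, so that every pair finds a path within the subgraphs it may use.

### A. Blocks

For an edge $g$, let $w(g)$ be the largest value of $T(g)$ over tree-feasible profiles. This is a maximum flow in $\mathcal T$ between the terminals on the two sides of $g$, so it is an integer between $0$ and $d(g)$. Fix a maximizing profile $T^g$ in which all demands cross $g$. By (2), every profile satisfies

$$T(g)\le w(g)\,\mathrm{OPT}(T).\tag{6}$$

Let $\rho\ge1$ be a trial value. An edge is *narrow* if $d(g)<r\rho$ and *wide* otherwise. Deleting the narrow edges splits $\mathcal T$ into *blocks*.

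For a block $Q$, let $S_Q$ be its cluster nearest the root. The narrow edges touching $Q$ are its *ports*. For a port $a$, let $V_a$ be the set of nodes on the side of $a$ away from $Q$. These sets and the leaves in $Q$ partition $V$.

Each block has its own weighting $\pi$ of the terminals. A terminal $s\in V_a$ has weight $\sum_tT^a_{st}$, so that $\pi(V_a)=w(a)$. A terminal that is a leaf in $Q$ has weight $2\rho m$. Write $W=\pi(V)$. Blocks with $W=0$ are ignored.

Choose a *center* $c\in Q$ such that every component of $\mathcal T-c$ has weight at most $W/2$. Lemma B.1 shows that one exists. For any edge $g$, let $V_g$ be the set of nodes on its side away from $c$. This agrees with the notation for ports. Put $\xi_g=\rho\,d(g)/W$.

### B. Two Tests

**Test 1.** Check that $\pi(V_g)\le\rho\,d(g)$ for every edge $g$.

A block that passes has no terminal leaf other than $c$, because $2\rho m>\rho\,d(g)$. We call it a *terminal block* if $c$ is a terminal leaf, and a *transit block* otherwise. In a transit block, $W=\sum_aw(a)\le2m$. Its center is not a leaf, since a leaf of weight zero cannot be a center.

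**Test 2 (transit blocks only).** Find $y\ge0$, supported on the nodes of $S_Q$, with

$$y(S_Q)=1,\qquad y(V_g)\le4\psi(\xi_g)\quad\text{for every edge }g.\tag{7}$$

This is a maximum flow problem in $\mathcal T$, from $c$ to the nodes of $S_Q$.

### C. Meeting Nodes

Suppose all tests pass. Let $J$ be the least power of two with $J\ge2m$. Each transit block has $r$ tables of size $J\times J$. Their cells are the triples $(i,p,q)$ with $1\le i\le r$ and $0\le p,q<J$. Number the cells from $0$ to $rJ^2-1$, first by $i$ and then by the integer obtained by interleaving the bits of $p$ and $q$.

List the nodes of $S_Q$ in depth-first order from $c$, and give them consecutive half-open subintervals of $[0,1)$ of lengths $y(v)$. The *host* of cell number $j$ is the node whose interval contains $j/(rJ^2)$. The *cross* $(i,p)$ consists of row $p$ and column $p$ of table $i$. Any two crosses of one table share a cell.

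For each narrow edge $a$ with $w(a)>0$ and each $i\le r$, build a subtree $B(a,i)$ of $\mathcal T$. Start with $a$, and do the following in each of the two blocks that it touches.

1) Add the path from $a$ to the center.
2) In a transit block, draw a uniform $p$, and add the paths from the center to all hosts of the cross $(i,p)$.

All draws are independent.

### D. The Algorithm

**Algorithm 1: Oblivious routing on $r$ paths**

1. Compute $\mathcal T$ and set $\rho=1$.
2. Form the blocks and run the tests. If a test fails, double $\rho$ and repeat this step.
3. Draw the subtrees $B(a,i)$. Map each one into $G$ by its own independent random embedding, and call the image $G(a,i)$.
4. For each link $e$, compute
$$L(e)=\frac1r\sum_{(a,i):\,e\in G(a,i)}w(a).\tag{8}$$
Return to Step 3 if some $L(e)$ exceeds $\Lambda\rho$, where $\Lambda=114(H+1)\alpha+\log_2(2m)$.
5. For each pair $s,t$ and each $i$, choose an $s$–$t$ path in the union of the graphs $G(a,i)$, over the narrow edges $a$ separating $s$ from $t$. Give this path the share $1/r$.

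*Theorem 4.1:* For every network and terminal set as in Section II, and every $r\le m$, Algorithm 1 runs in expected polynomial time. It returns an $r$-path routing with $R(f)=O(\log^9m)(1+\beta_r)$. Consequently,

$$\max\Big\{1,\frac{\beta_r}{48\gamma}\Big\}\le\rho_r\le O(\log^9m)(1+\beta_r),$$

and the algorithm is an $O(\log^{10}m)$-approximation.

*Proof:* See Appendix B.

## V. Consequences and Discussion

The four corollaries below are proved in Appendix C.

### A. The worst case over topologies

*Corollary 5.1:* Every network satisfies $\lambda/r\le\rho_r\le\tilde O(1+\lambda/r+\sqrt{m/r})$. Thus $\rho_r=\tilde O(1+\sqrt{N/r})$ when degrees are bounded. Bounded-degree expanders with $A=V$ have $\rho_r=\tilde\Theta(1+\sqrt{N/r})$.

So the square-root loss of [4] is essentially the worst that a bounded-degree network can suffer. The worst-case benefit of $r$ paths is a factor of about $\sqrt r$, rather than the factor $r$ left open by the bound in [11].

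### B. Treewidth

*Corollary 5.2:* If $A=V$, degrees are bounded and $G$ has treewidth $\tau$, then

$$\tilde\Omega\big((\tau/r^2)^{1/3}\big)\le\rho_r\le\tilde O(1+\tau/r).$$

For $r=1$, each bound is attained up to polylogarithmic factors by an infinite family of networks of maximum degree four and size polynomial in $\tau$.

### C. High-degree nodes

*Corollary 5.3:* Suppose there are $n$ terminals, each of degree one, and $d(X)\ge\min\{|A\cap X|,|A\setminus X|\}$ for all $X$. Let $\Gamma$ be the least value of $(\sum_Ud(U)^2)^{1/2}$ over partitions of $V$ with at most $n/2$ terminals in each part. Then $\rho_1=\tilde\Theta(1+n/\Gamma)$.

The partition into single nodes shows that $\Gamma^2$ is at most the sum of the squared degrees. If such a network has $\tilde O(n)$ links, a polylogarithmic single-path ratio therefore requires a node of degree $\tilde\Omega(n)$. This is a worst-case counterpart of the observation in [1] that single paths did best on topologies with a few hubs.

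### D. The number of traffic profiles

For a list of $K$ profiles known in advance, restrict (1) to the list and minimize over $r$-path routings. Let $\rho_r(K)$ be the supremum of this value over all lists.

*Corollary 5.4:* If $\lambda$ is polylogarithmic in $m$, and in particular if degrees are bounded, then

$$\rho_r(K)=\tilde\Theta\Big(\min\Big\{\rho_r,\ 1+\frac{\log K}r\Big\}\Big).$$

In these networks, polynomially many profiles never force more than a polylogarithmic ratio. Good performance on a short list, as reported in [1], is therefore compatible with a polynomial loss over all profiles.

## VI. Conclusion

For undirected networks with equal capacities, we have determined up to polylogarithmic factors what is lost by fixing $r$ paths for every pair of terminals. The answer holds network by network, and a matching routing can be computed in expected polynomial time.

The logarithmic exponents are large, and we have not optimized them. For integer capacities between $1$ and $u$, replacing each link by parallel unit links costs a further factor of at most $u$. We leave open whether a polylogarithmic approximation exists for arbitrary capacities, or for an arbitrary set of communicating pairs.

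## Appendix

We use the following form of the Chernoff bound. If $Y$ is a sum of independent random variables with values in $[0,b]$, then

$$\Pr[Y\ge t]\le2^{-t/b}\quad\text{for }t\ge6\,\mathbb E Y.\tag{9}$$

### A. Proof of Theorem 3.1

*Lemma A.1:* If $\mu$ is crowded and $f$ is an $r$-path routing, then $\mathrm{Util}_e(f,T)\ge1/48$ for some link $e$ and some $T\in\mathcal D(\mu)$.

*Proof:* Call a path *main* if its share is at least $1/(2r)$. The main paths of a pair have total share at least $1/2$. Let $\hat f_{st}(e)$ be the share of the main $s$–$t$ paths that use $e$, and put

$$\varepsilon=\max_e\max_{T\in\mathcal D(\mu)}\sum T_{st}\hat f_{st}(e).$$

Suppose, for a contradiction, that $\varepsilon<1/48$. By linear programming duality, each link $e$ has numbers $x_s(e)\ge0$ and $z(e)\ge0$ such that

$$x_s(e)+x_t(e)+z(e)\ge\hat f_{st}(e)\ \text{ for all pairs},\qquad\sum_s\mu(s)x_s(e)+rz(e)\le\varepsilon.\tag{10}$$

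Let $\mathcal P$ be a balanced partition satisfying (4), and let $U_s$ be the part containing $s$. Define $X_s(U)=\sum_{e\in\delta(U)}x_s(e)$.

Fix terminals $s,t$ in different parts. A link on one of their main paths has $\hat f_{st}(e)\ge1/(2r)\ge2z(e)$, so $x_s(e)+x_t(e)\ge\hat f_{st}(e)/2$. Label it $s$ if $x_s(e)\ge\hat f_{st}(e)/4$, and label it $t$ otherwise. The main paths containing a link of $\delta(U)$ labelled $s$ then have total share at most $4X_s(U)$. The same holds for $t$.

Along a main path from $s$ to $t$, consider the links that join different parts. One of three things happens.

- The first is labelled $t$. Such paths have total share at most $4X_t(U_s)$.
- The last is labelled $s$. Such paths have total share at most $4X_s(U_t)$.
- Two consecutive ones have different labels. Both lie in $\delta(U)$ for some part $U$.

Let $\sigma_U$ be the total share of the main paths of the third kind at $U$. It is at most $4X_s(U)$ and at most $4X_t(U)$. It is also either zero or at least $1/(2r)$, so $\sigma_U\le2r\sigma_U^2\le32rX_s(U)X_t(U)$. Therefore

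$$\frac12\le4X_t(U_s)+4X_s(U_t)+\sum_U\min\{4X_s(U),\,32rX_s(U)X_t(U)\}.\tag{11}$$

Now draw $s$ and $t$ independently from $\mu/M$. By balance, they lie in different parts with probability at least $1/2$. The right side of (11) is always nonnegative, so its expectation is at least $1/4$.

On the other hand, (10) gives $\mathbb EX_s(U)\le\varepsilon d(U)/M\le\varepsilon$ for every fixed part $U$. By independence, each of the first two terms has expectation at most $4\varepsilon$. The sum has expectation at most

$$\sum_U\min\Big\{4\varepsilon\frac{d(U)}M,\ 32r\varepsilon^2\frac{d(U)^2}{M^2}\Big\}\le4\varepsilon\sum_U\psi\Big(\frac{d(U)}M\Big)\le4\varepsilon.$$

Thus $1/4\le12\varepsilon$, a contradiction. $\square$

Every $T\in\mathcal D(\mu)$ satisfies $T(X)\le\min\{\mu(X),\mu(V\setminus X),r\}\le d(X)/\eta(\mu)$. Fact 2.1 gives

$$\mathrm{OPT}(T)\le\gamma/\eta(\mu)\quad\text{for }T\in\mathcal D(\mu).\tag{12}$$

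With Lemma A.1, this yields $R(f)\ge\eta(\mu)/(48\gamma)$ for every crowded $\mu$, which proves the theorem. $\square$

### B. Proof of Theorem 4.1

We show that a failed test gives a lower bound on $\beta_r$, and that passing all tests gives a good routing. Fix $\rho$ and a block $Q$ with $W>0$. An edge is *inside* $Q$ if both its ends belong to $Q$.

*Lemma B.1:* The block has a center. Moreover, $\pi(V_g)\le d(g)$ for every edge $g$ not inside $Q$.

*Proof:* We first show that every port has $w(a)\le W/2$. If $Q$ contains a terminal leaf, that leaf alone has weight at least $w(a)$. Otherwise every demand of $T^a$ joins $V_a$ to $V_b$ for another port $b$. Hence $w(a)=\sum_{b\ne a}T^a(b)\le\sum_{b\ne a}w(b)$.

Start anywhere in $Q$, and keep crossing an edge whose far side has weight more than $W/2$. This walk never turns back and never crosses a port. It therefore stops at a center in $Q$.

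If $g$ is not inside $Q$, then $V_g\subseteq V_a$ for some port $a$. Every demand of $T^a$ with an end in $V_g$ has its other end outside $V_a$. So $\pi(V_g)=T^a(g)\le d(g)$. $\square$

*Lemma B.2:* If a test fails, then $\beta_r\ge\rho/\alpha$.

*Proof:* We first show that every weighting $\mu\le\pi/\rho$ has $\eta(\mu)\ge\rho/\alpha$. Given $X$, let $k=\rho\min\{\mu(X),\mu(V\setminus X),r\}$, and suppose $k>0$. Define

$$T_{st}=\frac{k\,\mu(s)\mu(t)}{\mu(X)\mu(V\setminus X)}\qquad(s\in X,\ t\notin X).$$

This profile has total demand $k\le r\rho$, and demand at most $\pi(s)$ at each terminal $s$. An edge inside $Q$ is wide, so $T(g)\le r\rho\le d(g)$. Any other edge has $T(g)\le\pi(V_g)\le d(g)$. Thus $T$ is tree-feasible, and (2) gives $k=T(X)\le\alpha\,d(X)$, as required.

It remains to find a crowded $\mu\le\pi/\rho$.

*Test 1 fails at $g$.* Take $\mu=\pi/\rho$ on $V_g$. Outside $V_g$, scale $\pi/\rho$ down so that the two sides have equal weight. This is possible because $\pi(V_g)\le W/2$. Then $M>2d(g)$, so the balanced partition $\{V_g,V\setminus V_g\}$ satisfies (4).

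*Test 2 fails.* Take $\mu=\pi/\rho$, so that $d(g)/M=\xi_g$. By the max-flow min-cut theorem, there is a set $F$ of edges whose sets $V_g$ cover $S_Q$ and satisfy

$$\sum_{g\in F}\psi(\xi_g)<\frac14.\tag{13}$$

Choose $F$ minimal. Its sets $V_g$ are then disjoint, each meets $S_Q$, and each has $\pi$-weight at most $W/2$. If they cover $V$, they form the required partition.

Otherwise $V\setminus S_Q=V_a$, where $a$ is the port above $S_Q$. The sets $V_g$, over all edges, form a laminar family. So each set from $F$ either contains $V_a$ or is disjoint from it. None contains it, since they do not cover $V$. Adding $V_a$ therefore gives a balanced partition.

Put $\kappa=r\rho^2/W$. Since $a$ is narrow, $\psi(\xi_a)\le\xi_a<\kappa$. To obtain (4), it suffices to show that $\kappa\le1/2$.

Suppose $\kappa>1/2$. A wide edge has $\xi_g\ge\kappa$ and hence $\psi(\xi_g)>1/4$. So (13) forces all edges of $F$ to be narrow. Lemma B.1 then gives

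$$\sum_{g\in F}d(g)\ge\pi(S_Q)\ge W/2.$$

Also $r\xi_g\ge\kappa/\rho>1/(2\rho)$, because $d(g)\ge1$. Therefore

$$\psi(\xi_g)=\xi_g\min\{1,r\xi_g\}\ge\frac{\xi_g}{2\rho}=\frac{d(g)}{2W}.$$

Summing over $F$ contradicts (13). $\square$

From now on, assume that all tests pass.

*Lemma B.3:* In a transit block, for every edge $g$, at most $18rJ\xi_g$ crosses have a host in $V_g$.

*Proof:* By the depth-first order, the cells hosted in $V_g$ have consecutive numbers. There are at most $rJ^2y(V_g)+1$ of them. Since $\xi_g\ge1/W\ge1/J$, we have $rJ^2\psi(\xi_g)\ge1$. By (7), the number of these cells is therefore at most $\nu=5rJ^2\psi(\xi_g)$.

Suppose $\nu\le J^2$, and let $4^j$ be the least power of four that is at least $\nu$. Divide all cells, in order, into groups of $4^j$. Because the bits are interleaved, each group is a $2^j\times2^j$ square within one table, and meets at most $2\cdot2^j$ crosses. Our cells lie in at most two groups. The number of crosses they meet is at most

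$$4\cdot2^j\le8\sqrt\nu\le8\sqrt5\,rJ\xi_g\le18rJ\xi_g.$$

If $\nu>J^2$, the cells meet at most $\nu/J^2+2\le3\nu/J^2$ tables. Each table has $J$ crosses, so they meet at most $3\nu/J\le15rJ\xi_g$ crosses. $\square$

*Lemma B.4:* Step 4 accepts with probability at least $1/2$.

*Proof:* Give $B(a,i)$ the weight $w(a)/r$. Fix an edge $g$, and consider the expected weight that one block places on it.

The paths from the ports to the center, including the ports themselves, contribute at most $\pi(V_g)\le\rho\,d(g)$, by Test 1. A path from the center to a host uses $g$ only if that host is in $V_g$. By Lemma B.3, these paths contribute at most $\sum_aw(a)\cdot18\xi_g=18\rho\,d(g)$ in expectation.

A block $Q$ uses only edges below $S_Q$ and the edge just above it. So it can use $g$ only if $S_Q$ is the lower end of $g$ or an ancestor of that end. There are at most $H+1$ such blocks. Hence

$$\sum_{a,i}\frac{w(a)}r\Pr[g\in B(a,i)]\le19(H+1)\rho\,d(g).$$

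The embeddings are independent of the subtrees, so (3) gives $\mathbb EL(e)\le19(H+1)\alpha\rho$.

The contributions of the different pairs $(a,i)$ to $L(e)$ are independent. Each is at most $w(a)/r<\rho$, because $a$ is narrow. By (9), $\Pr[L(e)>\Lambda\rho]\le1/(2m)$. A union bound over the links completes the proof. $\square$

*Lemma B.5:* The paths in Step 5 exist, and $R(f)\le\max_eL(e)$.

*Proof:* Distinct terminals $s,t$ are the centers of distinct blocks. Let $a_1,\dots,a_k$, with $k\ge1$, be the narrow edges on the tree path from $s$ to $t$. A unit demand between $s$ and $t$ is tree-feasible, so every $w(a_j)$ is positive.

The subtree $B(a_1,i)$ contains $s$, and $B(a_k,i)$ contains $t$. Consecutive edges $a_j,a_{j+1}$ are ports of one block, and their subtrees share a leaf of $\mathcal T$. In a terminal block this leaf is the center. In a transit block it is the host of a cell common to their crosses. Every embedding fixes the leaves, and each $G(a_j,i)$ is connected. The union of these graphs therefore connects $s$ to $t$.

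If the $i$th path of a pair uses $e$, the pair crosses some edge $a$ with $e\in G(a,i)$. By (6), for every profile $T$,

$$\mathrm{Util}_e(f,T)\le\frac1r\sum_{(a,i):\,e\in G(a,i)}T(a)\le L(e)\,\mathrm{OPT}(T).\qquad\square$$

We can now finish the proof. The total demand of a profile is at most $m\,\mathrm{OPT}(T)$, so $\rho_r\le m$. Theorem 3.1 then gives $\beta_r\le48\gamma m$. By Lemma B.2, Step 2 ends after $O(\log m)$ doublings, with

$$\rho\le\max\{1,2\alpha\beta_r\}.\tag{14}$$

Step 3 runs at most twice in expectation, and each execution of a step takes polynomial time. The output satisfies $R(f)\le\Lambda\rho=O(\log^9m)(1+\beta_r)$. The remaining claims follow from Theorem 3.1 and $\rho_r\ge1$. $\square$

### C. Proofs of the Corollaries

*Lemma C.1:* If $\mu$ is crowded and $\eta=\eta(\mu)>1$, then $M\ge\eta r$.

*Proof:* By balance, each part in (4) has $d(U)\ge\eta\min\{\mu(U),r\}$. If some part has weight at least $r$, then $\eta r\le d(U)\le M$. Otherwise $\sum_Ud(U)\ge\eta M$. Since $d(U)\ge1$, condition (4) gives $1\ge\eta\min\{1,r/M\}$. As $\eta>1$, this implies $M\ge\eta r$. $\square$

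*Proof of Corollary 5.1:* Some pair can send $\lambda$ units at utilization one, and one of its paths has share at least $1/r$. Thus $\rho_r\ge\lambda/r$.

Let $\mu$ be crowded with $\eta>\max\{1,\lambda/r\}$, and let $z$ be its heaviest terminal. For another terminal $s$, a minimum $s$–$z$ cut $X$ satisfies

$$\eta\min\{\mu(s),r\}\le d(X)\le\min\{\lambda,d(\{s\})\}.$$

Since $\lambda<\eta r$, we get $\mu(s)\le d(\{s\})/\eta$. Balance gives $\mu(z)\le M/2$, so $M\le4m/\eta$. Lemma C.1 now yields $\eta\le2\sqrt{m/r}$, and Theorem 4.1 gives the upper bound.

In an expander of maximum degree $\Delta$, give each node the weight $\Delta\sqrt{r/N}$. The partition into single nodes satisfies (4). Since $d(X)=\Omega(\min\{|X|,|V\setminus X|\})$, we have $\eta=\Omega(\sqrt{N/r})$. $\square$

*Proof of Corollary 5.2:* Let $\Delta$ be the maximum degree.

*Upper bound.* Let $\mu$ be crowded with $\eta>4$, so that $M\ge4r$. There is a set of at most $\tau+1$ nodes whose removal leaves components of weight at most $M/2$ [20, Ch. 7]. Each single node also has weight at most $M/2$. Hence some union $X$ of these components and removed nodes has weight between $M/4$ and $3M/4$. It satisfies $\eta r\le d(X)\le\Delta(\tau+1)$. Now apply Theorem 4.1.

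*Lower bound.* Consider the final value of $\rho$ in Algorithm 1. It is $\tilde O(\rho_r)$, by (14) and Theorem 3.1. The profile with one unit of demand for each link is tree-feasible, so $w(g)=d(g)$ for all edges. For a block $Q$, let $b(Q)$ be the sum of $d(a)$ over its ports.

In a terminal block, Test 1 at the edge next to the center gives $b(Q)\le\rho\Delta$. In a transit block, $W=b(Q)$ and the sets $V_a$ cover $V$. Since ports are narrow, (7) gives

$$1\le\sum_a\frac{4r\rho^2d(a)^2}{W^2}\le\frac{4r^2\rho^3}W.$$

The blocks, joined by the narrow edges, form a tree. Let the bag of a block contain both ends of every link that crosses one of its ports. The ends of a link lie in different blocks, and the link puts them in exactly the bags on the path between those blocks. Hence every link is covered, and the bags containing a given node form a subtree. This is a tree decomposition, so $\tau\le2\max\{\rho\Delta,4r^2\rho^3\}$.

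*The upper bound is attained.* Let $r=1$. The mesh with $k$ rows and $2k^2$ columns has treewidth $k$. Give each node the weight $1/k^2$, so that $M=2k$. The left and right halves satisfy (4).

If $d(X)<k$, some row is uncut, and we may assume that it lies outside $X$. Every column meeting $X$ then contains a cut link, so $|X|\le k\,d(X)$ and $\mu(X)\le d(X)/k$. Cuts with $d(X)\ge k$ also have quotient at least $k$ in (5). Hence $\beta_1\ge k$.

*The lower bound is attained.* Take $k^2$ meshes $Z_{ij}$ of size $k\times k$, for $1\le i,j\le k$. For $j\ne j'$, link the left end of row $j'$ in $Z_{ij}$ to the left end of row $j$ in $Z_{ij'}$. For $i\ne i'$, link the top of column $i'$ in $Z_{ij}$ to the top of column $i$ in $Z_{i'j}$. Degrees are at most four, and fewer than $2k$ links leave each mesh.

Orient each pair arbitrarily. Route from $Z_{ij}$ to $Z_{i'j'}$ through $Z_{ij'}$, omitting a step when an index agrees. Inside a mesh use at most one turn, reaching an outside link along the row or column to which it is attached.

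A link in a row is used only by pairs inside its mesh with an end in that row, pairs leaving its mesh, and pairs leaving the one other mesh attached to that row. Columns are symmetric. A link between two meshes is used only by pairs leaving one of them. By (2), each of these groups has total demand $O(k)\,\mathrm{OPT}(T)$. Thus $\rho_1=O(k)$.

Now give every pair of nodes the demand $k^{-5}$. Two meshes exchange $1/k$ units, so each outside link carries $O(1)$ units. Within a mesh, each node exchanges $O(k^{-2})$ units with each outside link, and the internal demand totals at most $1/k$. So every row and column also carries $O(1)$ units.

A cut with at least a quarter of the $k^4$ nodes on each side separates $\Omega(k^3)$ units of demand, and therefore has $\Omega(k^3)$ links. The separator argument above, with equal weights, gives such a cut with at most $4(\tau+1)$ links. Hence $\tau=\Omega(k^3)$. $\square$

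*Proof of Corollary 5.3:* The weighting with $\Gamma/n$ on each terminal is crowded and has $\eta\ge n/\Gamma$.

Conversely, let $\mu$ be crowded with $\eta>2$. The cut around a terminal gives $\mu(s)\le1/\eta$, so $M\le n/\eta$. A part $U$ in (4) with more than $n/2$ terminals would have

$$d(U)\ge|A\setminus U|\ge\eta\,\mu(V\setminus U)\ge\eta M/2>M,$$

which is impossible. So the partition is one of those defining $\Gamma$, and $\Gamma\le M\le n/\eta$. Hence $n/\Gamma\le\beta_1\le\max\{2,n/\Gamma\}$. $\square$

*Proof of Corollary 5.4:* Clearly $\rho_r(K)\le\rho_r$. For the other upper bound, give each pair $r$ paths with equal shares, each taken from an independent random embedding of its tree path. Scale the listed profiles so that $\mathrm{OPT}=1$. By (3), the expected utilization of a link is at most $\alpha$, and each path contributes at most $\lambda/r$. By (9) and a union bound,

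$$\rho_r(K)\le6\alpha+(\lambda/r)\log_2(2Km).$$

For the lower bound, let $k=\lfloor\log K/(2\log N)\rfloor$. List all nonzero integer profiles of total demand at most $k$. There are at most $N^{2k}\le K$ of them. Choose a crowded $\mu$ with $\eta\ge\beta_r/2$, and put $\sigma=\min\{\eta,k/r\}$. We show that $\rho_r(K)=\Omega(\sigma/\log m)$. Since $\rho_r(K)\ge1$, this suffices, and we may assume $\sigma\ge768$.

Given an $r$-path routing $f$, take $T$ and $e$ from Lemma A.1. Make $k$ independent draws. Each draw adds one unit of demand to the pair $s,t$ with probability $\sigma T_{st}/k$, and adds nothing with the remaining probability. These probabilities sum to at most $\sigma r/k\le1$. Call the resulting profile $T'$.

The utilization of $e$ under $f$ is a sum of independent variables in $[0,1]$, with mean at least $\sigma/48\ge16$. By Chebyshev's inequality, it is at least $\sigma/96$ with probability at least $3/4$.

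Now route $T'$ by an optimal routing for $T$. By (12), every link has expected utilization at most $\gamma$. So (9) gives $\mathrm{OPT}(T')\le6\gamma+\log_2(2m)$ with probability at least $1/2$. Some outcome has both properties. It belongs to the list, and $f$ has ratio $\Omega(\sigma/\log m)$ on it. $\square$

## References

[1] A. Kashyap, B. Bhattacharjee, R. La, M. Shayman, and V. Tabatabaee, "Single-path routing of time-varying traffic," University of Maryland, Tech. Rep. TR 2006-5, 2006.

[2] D. Applegate and E. Cohen, "Making intra-domain routing robust to changing and uncertain traffic demands: Understanding fundamental tradeoffs," *ACM SIGCOMM*, 2003.

[3] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *ACM STOC*, 2008.

[4] A. Borodin and J. E. Hopcroft, "Routing, merging, and sorting on parallel models of computation," *Journal of Computer and System Sciences*, vol. 30, 1985.

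[5] C. Kaklamanis, D. Krizanc, and T. Tsantilas, "Tight bounds for oblivious routing in the hypercube," *Mathematical Systems Theory*, vol. 24, 1991.

[6] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke, "Optimal oblivious routing in polynomial time," *ACM STOC*, 2003.

[7] H. Räcke, "Minimizing congestion in general networks," *IEEE FOCS*, 2002.

[8] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[9] M. Schapira and G. Shahaf, "Oblivious routing via random walks," arXiv:1712.02076, 2017.

[10] X. Yuan, W. Nienaber, Z. Duan, and R. Melhem, "Oblivious routing for fat-tree based system area networks with uncertain traffic demands," *ACM SIGMETRICS*, 2007.

[11] G. Zuzic, B. Haeupler, and A. Roeyskoe, "Sparse semi-oblivious routing: Few random paths suffice," arXiv:2301.06647, 2023.

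[12] M. Bienkowski, M. Korzeniowski, and H. Räcke, "A practical algorithm for constructing oblivious routing schemes," *ACM SPAA*, 2003.

[13] H. Räcke and S. Schmid, "Compact oblivious routing," arXiv:1812.09887, 2018.

[14] A. Altın, E. Amaldi, P. Belotti, and M. Ç. Pınar, "Provisioning virtual private networks under traffic uncertainty," *Networks*, vol. 49, 2007.

[15] M. Naor and A. Wool, "The load, capacity, and availability of quorum systems," *SIAM Journal on Computing*, vol. 27, 1998.

[16] X. Hu, P. Koutris, and S. Blanas, "Algorithms for a topology-aware massively parallel computation model," arXiv:2009.11463, 2020.

[17] G. M. Morton, "A computer oriented geodetic data base and a new technique in file sequencing," IBM Tech. Rep., 1966.

[18] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

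[19] Y. Aumann and Y. Rabani, "An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm," *SIAM Journal on Computing*, vol. 27, 1998.

[20] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.
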